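# Strict Topology Preservation Is Decidable for 3D Images and Undecidable for 4D Images

Claude

*Autonomous unpublished manuscript*

## Abstract

The Topograph loss of Lux et al. gives a strict guarantee for 2D segmentation: when it vanishes, the four inclusions between a prediction, its label, their intersection and their union are homotopy equivalences. We determine the dimensions in which this guarantee can be tested. Up to dimension three it is decidable, and it already follows from the two inclusions into the union. Both statements fail in dimension four, the dimension of time-resolved volumes. We show that every finite acyclic 2-complex is homotopy equivalent to the intersection of two smooth balls in $\mathbb R^4$ whose union is a ball. The construction makes the guarantee undecidable for 4D images, even if the prediction arises from the label by flipping simple voxels, both inclusions into the union are homotopy equivalences, and the backgrounds satisfy the full guarantee. The label can be one fixed solid with nine cavities, sampled at varying resolutions. By a recent preprint on balanced group presentations, it can also be any nonempty computable compact smooth solid, such as a round ball.

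## 1 Introduction

Topological losses for segmentation are often compared by what their vanishing guarantees. Equal Betti numbers say that prediction and label have equally many features. Betti matching (Stucki et al., 2023) also requires these features to correspond inside the union of the two foregrounds. Topograph (Lux et al., 2025) adds the intersection and asks for homotopy equivalences throughout. In the plane, it certifies this *strict guarantee* in almost linear time.

Lux et al. leave higher dimensions to future work, and Berger et al. (2026) note that the method is confined to 2D by its use of Alexander duality. Medical images are commonly volumes or time series of volumes. It is therefore natural to ask how far the guarantee can be extended by any method.

This work shows that an exact test exists precisely up to dimension three. In dimension four, the obstruction can be placed entirely in the intersection.

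**Our contribution.** We prove that

1. in dimensions $d\le 3$, the strict guarantee is decidable and follows from its two inclusions into the union (Theorem 2.1);
2. in dimension four, the intersection can have the homotopy type of any finite connected 2-complex with $H_1=0$, while prediction, label and union are all copies of one standard solid, which is a ball if the complex is acyclic (Theorem 2.3);
3. for $d\ge4$, the strict guarantee is undecidable even when both inclusions into the union are known to be homotopy equivalences (Theorem 2.5 and Corollary 2.6).

**Related Work.** Undecidability in dimension four goes back to Markov (1958). Triviality of a group is undecidable for presentations with $k$ more relators than generators when $k=9$ (Tancer, 2023) or $k=7$ (Kegel et al., 2026). A recent preprint (arXiv:2612.23192) reaches $k=0$.

Lickorish (2003) used pairs of unlinks to realize every perfect group with a balanced presentation as the group of the complement of a contractible manifold in $S^4$. We use the same way of dividing $S^4$. Together with the preprint, his theorem already yields subsets of $\mathbb R^4$ whose contractibility is undecidable. Used as predictions, these are hard because their own topology is unknown. In our instances, the topology of prediction, label and union is known and correct.

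Glaser (1965, 1966) found a contractible 4-manifold other than the ball that is a union of two balls meeting in a ball, and Sparks (2018) found further families. In the acyclic case, the complements of our solids form splittings of this kind, so Glaser's example is the closest precedent for Theorem 2.3. To our knowledge, prescribing the homotopy type of the complement of such a splitting is new. This control is what undecidability requires. Our 3D result builds on Friedl and Wilton (2016) and on a known connection between 3-manifolds and equations over groups (Howie, 1981; Stallings, 1983).

## 2 Method

We first show that, in three dimensions, error regions that preserve homology cannot kill a loop of the intersection. We then construct two disjoint 4D error regions that preserve homology and each kill every loop. Finally, we transfer this construction to voxel images.

### 2.1 Images and Guarantees

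A $d$-dimensional *image* $P$ is a finite set of closed voxels of a cubical grid. Its foreground $F(P)$ is their union. Backgrounds are complements in $S^d=\mathbb R^d\cup\{\infty\}$. A prediction $P$ and a label $G$ give a square of inclusions

$$
\begin{array}{ccc}
X_\cap=F(P)\cap F(G)&\longrightarrow&X_P=F(P)\\
\downarrow&&\downarrow\\
X_G=F(G)&\longrightarrow&X_\cup=F(P)\cup F(G).
\end{array}
$$

The **strict guarantee** holds if all four maps are homotopy equivalences, or equivalently, inclusions of deformation retracts. The **union guarantee** holds if the two maps into $X_\cup$ are homotopy equivalences.

Lux et al. first thicken the two foregrounds by $\epsilon$ and $2\epsilon$. This makes no difference here. For unit voxels and $2\epsilon<1/2$, let $\rho:\mathbb R\to\mathbb R$ collapse each interval $[n-2\epsilon,n+2\epsilon]$ to the integer $n$ and be linear in between. Apply the straight homotopy from the identity to $\rho$ in every coordinate. It preserves each voxel and each thickened voxel, and it ends by mapping the latter into the former. Hence each space above includes into its thickened version by a homotopy equivalence.

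The **DIU metric** is the dimension of the kernel plus that of the cokernel of $H_*(X_\cap;\mathbb F_2)\to H_*(X_\cup;\mathbb F_2)$. It equals $\dim H_*(X_\cup,X_\cap;\mathbb F_2)$. The relative chain complex splits, so

$$
\mathrm{DIU}=\dim H_*(X_P,X_\cap;\mathbb F_2)+\dim H_*(X_G,X_\cap;\mathbb F_2). \tag{1}
$$

By excision, the union guarantee makes all four maps isomorphisms in homology with any constant coefficients. It therefore forces both DIU and the Betti matching error to vanish.

A voxel is **simple** if it meets the union of the other foreground voxels in a contractible set (cf. Kong, 1997). Two images are **warping equivalent** if one arises from the other by adding or removing simple voxels one at a time. Such flips underlie the warping error of Jain et al. (2010).

### 2.2 Topological Guarantees up to Dimension Three

**Theorem 2.1.** *For images of dimension $d\le3$, the following conditions are equivalent and decidable:*

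1. *the strict guarantee holds;*
2. *the union guarantee holds;*
3. *$\mathrm{DIU}=0$, and $\pi_1(X_\cap,x)\to\pi_1(X_\cup,x)$ is surjective for every $x\in X_\cap$.*

We use four known results.

- Fundamental groups of compact 3-manifolds in $\mathbb R^3$ are residually finite (Hempel, 1987).
- Let $\pi$ be finite and let $w_1,\dots,w_m\in\pi*F(x_1,\dots,x_m)$. If the matrix of exponent sums of the $x_i$ in the $w_j$ is nonsingular, then $\pi$ embeds in the quotient by the $w_j$ (Gerstenhaber and Rothaus, 1962). Passing to finite quotients extends this to residually finite $\pi$.
- For any group $\pi$, a surjective endomorphism of the module $(\mathbb Z\pi)^m$ is bijective (Kaplansky, 1969).
- An algorithm decides, given a presentation of a compact 3-manifold group and words $z,w_1,\dots,w_r$, whether $z$ lies in the subgroup generated by the $w_i$ (Friedl and Wilton, 2016, Theorem 1).

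**Lemma 2.2.** *Let $X\subseteq X'$ be connected compact polyhedra in $\mathbb R^3$ with $H_*(X',X;\mathbb F_2)=0$. Then $\pi_1X\to\pi_1X'$ is injective. If it is also surjective, the inclusion is a homotopy equivalence.*

*Proof.* After passing to regular neighborhoods, both spaces are 3-manifolds and $X\subset\operatorname{int}X'$. Every component of $W=\overline{X'\setminus X}$ meets $\partial X$, since $X'$ is connected. It also meets $\partial X'$, since otherwise it would give a nonzero class in $H_3(X',X;\mathbb F_2)$. Thus $W$ has a handle decomposition relative to $\partial X$ with only 1- and 2-handles.

Since the relative homology vanishes, there are equally many handles of each index, say $m$, and the boundary matrix is invertible modulo 2. So $\pi_1X'$ arises from $\pi_1X$ by adding $m$ generators and $m$ relators with nonsingular exponent matrix. The first two results above give injectivity.

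Suppose the map is also surjective, and write $\pi$ for the common group. The relative chain complex of the universal covers is $(\mathbb Z\pi)^m\to(\mathbb Z\pi)^m$, in degrees 2 and 1. This map is onto, because $H_1(\widetilde X',\widetilde X)=0$. By Kaplansky's theorem it is bijective. Hence $H_*(\widetilde X',\widetilde X)=0$, and Whitehead's theorem applies. ∎

*Proof of Theorem 2.1.* An image of lower dimension can be regarded as a 3D image of thickness one, so let $d=3$. Condition 1 implies the other two.

Conversely, conditions 2 and 3 each give $\mathrm{DIU}=0$. By (1) and excision, all four inclusions are then isomorphisms in $\mathbb F_2$-homology. The components of the four spaces correspond bijectively, so we may assume that they are connected.

By Lemma 2.2, the group $\pi_\cap=\pi_1X_\cap$ embeds in $\pi_P=\pi_1X_P$ and in $\pi_G=\pi_1X_G$. Van Kampen's theorem gives the amalgamated product

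$$\pi_1X_\cup=\pi_P*_{\pi_\cap}\pi_G .$$

Its two factors embed in it and intersect exactly in $\pi_\cap$. Under condition 2, both factors are the whole group, and therefore so is $\pi_\cap$. Under condition 3, this holds by assumption. In either case all four groups coincide, and Lemma 2.2 gives condition 1.

To decide condition 3, compute DIU by linear algebra. If it vanishes, compute edge-path presentations for corresponding components of $X_\cap$ and $X_\cup$. The group of the latter is that of its regular neighborhood, a compact 3-manifold. Test each of its generators for membership in the image with the Friedl–Wilton algorithm. ∎

### 2.3 Arbitrary Intersections in Dimension Four

A **solid** is a compact smooth 4-dimensional submanifold of $\mathbb R^4$. A **configuration** consists of four solids

$$M_P,\qquad M_G,\qquad M_\cap=M_P\cap M_G,\qquad M_\cup=M_P\cup M_G$$

such that $M_P\setminus M_\cap$ and $M_G\setminus M_\cap$ have disjoint closures. Their closed complements in $S^4$ are denoted by $H_P,H_G,H_\cap,H_\cup$, respectively. Thus $H_\cup$ is the smallest of the four backgrounds.

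Our standard solid is

$$
T_k=\Big\{(x,t)\in\mathbb R^3\times\mathbb R:\ t^2+\big(|x|^2-(3k+3)^2\big)\prod_{s=1}^k\big(|x-3se_1|^2-1\big)\le0\Big\}.
$$

It is a rounded product of a time interval with a 3-ball that has $k$ cavities. In particular, it is homotopy equivalent to a wedge of $k$ 2-spheres, and $T_0$ is a round ball.

**Theorem 2.3.** *Let $K$ be a finite connected 2-complex with $H_1(K;\mathbb Z)=0$, and let $k=b_2(K)$. There is a configuration such that*

1. *$M_P$, $M_G$ and $M_\cup$ are each ambient isotopic to $T_k$;*
2. *both inclusions into $M_\cup$, and all four inclusions of backgrounds, are homotopy equivalences;*
3. *$M_\cap$ is homotopy equivalent to $K$.*

*Moreover, the four solids coincide near some common boundary point.*

The idea is to present $\pi_1K$ with two copies of every generator, so that killing either copy kills the group in a geometrically trivial way. The false positives will kill one copy, and the false negatives the other.

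*Proof.*

**Step 1: Doubling the generators.** Contract a maximal tree of $K$. This gives a presentation with generators $a_1,\dots,a_m$ and, by the Euler characteristic, $m+k$ relators. Inverting a relator, or multiplying it by a conjugate of another, preserves the homotopy type of the presentation complex.

Since $H_1(K)=0$, the exponent vectors of the relators generate $\mathbb Z^m$. Integer row operations therefore bring the relators to the form

$$a_jc_j\quad(1\le j\le m),\qquad c_{m+s}\quad(1\le s\le k),$$

with every $c_j$ in the commutator subgroup. Write each $c_j$ as a product of terms $u[a_p,a_q]u^{-1}$.

Introduce new generators $b_1,\dots,b_m$, and obtain $\tilde c_j$ by replacing each such term with $u[a_p,b_q]u^{-1}$. Consider

$$
\big\langle\, a_1,\dots,a_m,b_1,\dots,b_m\ \big|\ a_j\tilde c_j,\ \ b_j\tilde c_j\ \ (j\le m),\ \ \tilde c_{m+s}\ \ (s\le k)\,\big\rangle. \tag{2}
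$$

Its complex is homotopy equivalent to $K$. Indeed, $(b_j\tilde c_j)(a_j\tilde c_j)^{-1}=b_ja_j^{-1}$. Using these relators, we can replace every $b_j$ by $a_j$ in the remaining ones, and then cancel each $b_j$ against $b_ja_j^{-1}$.

**Step 2: Encoding the presentation in a link.** Start in $S^3$ with the split union of $m$ Hopf links $A_j\cup Y^A_j$, another $m$ Hopf links $B_j\cup Y^B_j$, and $k$ unknots $Y^0_s$. Write $A,B,Y^A,Y^B,Y^0$ for the corresponding sublinks, and $Y=Y^A\cup Y^B\cup Y^0$.

The unlink $A\cup B$ stays fixed throughout. The group of its complement is free on meridians $a_j,b_j$. With suitable orientations and base paths, the components of $Y$ represent $a_j$, $b_j$ and $1$. We change them into the relators of (2) while maintaining three properties.

- **(L1)** The components $y$ of $Y$ bound pairwise disjoint embedded disks $\Delta_y$, transverse to $A\cup B$. The disks of $Y^A$ miss $B$, and the disks of $Y^B$ miss $A$.
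- **(L2)** The cyclic word recording the signed intersections of $A_j$ with these disks freely reduces to one letter, that of $Y^A_j$. The same holds for $B_j$ and $Y^B_j$.
- **(L3)** The labeled sublinks $A\cup Y$ and $B\cup Y$ are each isotopic to their initial versions.

Initially, these hold with the obvious disks. It suffices to show how to multiply the word of one component $y$ on the right by $u[a_p,b_q]u^{-1}$.

We use a *capped torus* (Freedman and Quinn, 1990). On an unknotted torus, take a meridian $\ell_a$ and a longitude $\ell_b$ that meet once and bound disks $D_a,D_b$ on opposite sides. These disks are the *caps*. Let $\Sigma$ be a thin neighborhood of $\ell_a\cup\ell_b$ in the torus. With suitable orientations, $\partial\Sigma$ reads $[\ell_a,\ell_b]$. Compressing $\Sigma$ along either cap gives an embedded disk with boundary $\partial\Sigma$. This disk consists of part of $\Sigma$ and two parallel copies of the chosen cap.

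Place a tiny capped torus beside the base point of $y$, away from all disks and from $A\cup B$. Join $\partial\Sigma$ to $y$ by a short band. Choose arcs from $\ell_a$ to $A_p$ and from $\ell_b$ to $B_q$ such that the meridians based along them represent $ua_pu^{-1}$ and $ub_qu^{-1}$.

These arcs can be chosen to miss all the disks. To remove an intersection with $\Delta_{y'}$, push it over $\partial\Delta_{y'}$ along a path in $\Delta_{y'}\setminus(A\cup B)$. This is a homotopy in the complement of $A\cup B$. By general position, the arcs are also embedded and disjoint, and they do not return to the capped torus or the band.

Drag the rim of each cap, together with the adjacent strip of $\Sigma$, along its arc and across the strand at the end. Add a half twist if necessary to make the intersection positive. Now $\Sigma$ misses $A\cup B$. The cap $D_a$ meets $A\cup B$ in one point, on $A_p$, and $D_b$ meets it in one point, on $B_q$. Replace $y$ by its band sum with $\partial\Sigma$. This multiplies its word by

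$$[ua_pu^{-1},ub_qu^{-1}]=u[a_p,b_q]u^{-1}.$$

Extend $\Delta_y$ by the band and a compression of $\Sigma$. Use the cap $D_b$ if $y\in Y^B$, and the cap $D_a$ otherwise. This preserves (L1). The two new intersections with $A\cup B$ are consecutive along one strand and have opposite signs, which preserves (L2).

Finally, suppose $B$ is deleted. The compression along $D_b$ then misses all remaining components, and it guides an isotopy from the new $y$ back to the old one. If $A$ is deleted, use $D_a$ instead. This preserves (L3).

**Step 3: Defining the solids.** Write $S^4=D_-\cup_{S^3}D_+$ as a union of two 4-balls. Push disjoint spanning disks of $A\cup B$ into $D_-$, and let $N_A,N_B$ be thin tubular neighborhoods of them. Push the disks $\Delta_y$ into $D_+$, and let $N_Y$ be a thin tubular neighborhood of these. Set

$$
M_\cap=\overline{D_-\setminus(N_A\cup N_B)}\cup N_Y,\qquad V=\overline{D_+\setminus N_Y}.
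$$

Then $H_\cap=V\cup N_A\cup N_B$.

We use the standard dotted-circle description of handlebodies (Gompf and Stipsicz, 1999, §5.4). Removing pushed-in disks for an unlink from a 4-ball gives a ball with one 1-handle per disk. The cocore of this handle is the 3-ball swept out while pushing the disk.

Thus $M_\cap$ has 1-handles $a_j,b_j$ and 2-handles attached along $Y$. It is homotopy equivalent to the complex of (2), which proves claim 3.

Likewise, $V$ has one 1-handle $h_y$ for every component $y$ of $Y$. Take $h_y$ to be a thin neighborhood of its cocore, so that it meets $S^3$ only near $\Delta_y$. The two error regions are

$$
R_A=N_A\cup\bigcup_{y\in Y^A}h_y,\qquad R_B=N_B\cup\bigcup_{y\in Y^B}h_y .
$$

They are disjoint by (L1). Put

$$M_P=M_\cap\cup R_A,\qquad M_G=M_\cap\cup R_B.$$

Seen from $M_\cap$, each region consists of embedded 2-handles followed by embedded 3-handles. Rounding corners, with the two attachments confined to disjoint neighborhoods, gives a configuration. We place $\infty$ in the interior of $H_\cup$. The four solids coincide near any point of $S^3$ away from the link and its disks, and such a point lies on their boundary.

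**Step 4: Identifying the solids.** The background $H_\cup$ is $V$ without the 1-handles of $Y^A\cup Y^B$. It is a ball with $k$ 1-handles.

The background $H_P=H_\cup\cup R_B$ has a handle diagram with dotted circles $Y^0\cup Y^B$ and 2-handles along $B$. By (L3), this diagram is a split union of $k$ dotted unknots and $m$ Hopf links. Each Hopf link is a canceling pair of handles. Hence $H_P$ is also a ball with $k$ 1-handles, and by symmetry so is $H_G$.

Any two such handlebodies in $S^4$ that contain $\infty$ in their interiors are ambient isotopic relative to $\infty$. To see this, shrink their 0-handles to a common round ball around $\infty$. The cores of the 1-handles are then systems of $k$ arcs in a 4-ball. Any two such systems are isotopic by general position, and so are their tubular neighborhoods. The background of $T_k$ is a handlebody of this kind, with one 1-handle per cavity. This proves claim 1.

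Each of $H_P,H_G,H_\cap$ arises from $H_\cup$ by adding 1-handles and equally many 2-handles. By (L2), the attaching circle of each 2-handle is homotopic to the free generator given by its own 1-handle. These cells cancel up to homotopy, so $H_\cup$ includes into all three backgrounds by a homotopy equivalence. Hence all four background inclusions are homotopy equivalences.

By Alexander duality, all foreground inclusions are isomorphisms in integral homology. Since $M_P,M_G,M_\cup$ are simply connected by claim 1, Whitehead's theorem completes claim 2. ∎

### 2.4 Sampling on a Voxel Grid

For a solid $M$, let $M^h$ be the image formed by the voxels of the grid $h\mathbb Z^4$ whose centers lie in $M$.

**Lemma 2.4.**

*(a) Given a configuration, let $P=M_P^h$ and $G=M_G^h$. For all small $h$, the square of $(P,G)$ is connected to the square of solids by homotopy equivalences that commute with the inclusions. The same holds for the backgrounds.*

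*(b) If two solids are ambient isotopic, their samples are warping equivalent for all small $h$.*

*Proof.* (a) Let $M$ be one of the four solids, and let $f$ be its signed distance function, negative inside. Fix $\delta>0$ such that, for all four solids, $f$ is smooth on $\{|f|\le2\delta\}$. For small $h$, the set $F=F(M^h)$ satisfies

$$\{f\le-\delta\}\subseteq F\subseteq\{f<\delta\}.$$

Let $\varphi$ be a smooth function that vanishes on $[-\frac14,\frac14]$ and has the sign of its argument elsewhere. On the collar $\{|f|\le\delta\}$, consider the vector field

$$Z=-\sum_{i=1}^4\varphi(\partial_if)\,e_i .$$

Since $|\nabla f|=1$, some $|\partial_if|$ is at least $\frac12$. Hence $f$ decreases along $Z$ at a rate bounded away from zero.

We claim that the flow of $Z$ never leaves $F$. Choose $r\in(0,\delta)$ such that each $\partial_if$ changes by less than $\frac18$ within distance $r$ of any collar point, and let $h$ be much smaller than $r$. For a collar point $x\in F$, put $J=\{i:|\partial_if(x)|>\frac18\}$. Within distance $r$ of $x$, the derivatives indexed by $J$ keep their signs, and the other coordinates of $Z$ vanish.

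A short flow segment from $x$ to $x'$ therefore changes only coordinates in $J$, each in the direction of decreasing $f$. Take a voxel $v\in M^h$ containing $x$. Some voxel $v'$ containing $x'$ is displaced from $v$ only in these same directions. The value of $f$ at its center is no larger than at the center of $v$, so $v'\in M^h$. Since $F$ is closed, the claim follows.

Flowing forward now deformation retracts $F$ onto $\{f\le-\delta\}$. Flowing backward deformation retracts $S^4\setminus F$ onto $\{f\ge\delta\}\cup\{\infty\}$. These two sets are also deformation retracts of $M$ and of its background, and they are nested whenever the solids are.

It remains to identify the square of $(P,G)$. Clearly $X_\cup=F(M_\cup^h)$. The two error regions have positive distance, so for small $h$ no voxel of $P\setminus G$ touches one of $G\setminus P$. Hence $X_\cap=F(M_\cap^h)$, which proves (a).

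(b) Describe the isotopy by a smooth family $\{f_t\le0\}$, where $0$ is a regular value of each $f_t$. Replace the dependence on $t$ by a sufficiently fine piecewise linear interpolation. The spatial gradients stay bounded away from zero on the zero sets, and the second derivatives stay bounded.

For fixed $h$, the sampled image now changes at finitely many times $t$. The images just before, at and just after such a time contain all voxels with $f_t<0$ at the center and none with $f_t>0$. It suffices to show that, in any image with this property, a voxel $v$ with $f_t=0$ at its center is simple.

For small $h$, uniformly in $t$ and $v$, the function $f_t$ increases strictly in some coordinate direction throughout the block of $3^4$ voxels around $v$. Call this direction *up*. The voxel below $v$ is present and the one above it is absent. Within the block, the voxel below any present voxel is present. Thus $v$ meets the other foreground voxels in its bottom facet together with vertical prisms over some faces of that facet. This set is contractible. ∎

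### 2.5 Computational Complexity

We use the following fact for two values of $k$.

> **(AR$_k$)** No algorithm decides, given a finite presentation with $k$ more relators than generators, whether it presents the trivial group.

Statement (AR$_9$) is Theorem 2 of Tancer (2023). Statement (AR$_0$) is given by Theorem B of the preprint arXiv:2612.23192.

A solid $L$ is **computable** if membership of rational points in $L$ is decidable. Every $T_k$ is computable. A pair of 4D images $(P,G)$ is **admissible for $L$** if $G=L^{1/N}$ for some positive integer $N$ and

- **(A1)** $P$, $G$ and $P\cup G$ are warping equivalent;
- **(A2)** the union guarantee holds;
- **(A3)** all four inclusions of backgrounds are homotopy equivalences.

In particular, admissible pairs have zero Betti number error, zero Betti matching error and zero DIU.

**Theorem 2.5.** *In each of the following cases, no algorithm decides the strict guarantee on all pairs admissible for $L$.*

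*(a) $L=T_9$. This case uses (AR$_9$).*

*(b) $L$ is any nonempty computable solid. This case uses (AR$_0$). It remains true for pairs with Dice score at least $1-\eta$, for any fixed rational $\eta>0$.*

*Proof.* Let $k=9$ in case (a) and $k=0$ in case (b). Take a presentation as in (AR$_k$), with complex $K$. If its abelianization is nonzero, the group is nontrivial. Otherwise $H_1(K)=0$ and $b_2(K)=k$, so Theorem 2.3 applies.

We first show that an admissible pair exists with the following additional property.

- **(Ca)** In case (a), $X_\cap\simeq K$ and $X_G$ is simply connected.
- **(Cb)** In case (b), the Dice score is at least $1-\eta$, and there is a homotopy equivalence $X_G\vee K\to X_\cap$ whose restriction to $X_G$, followed by the inclusion $X_\cap\to X_G$, is a homotopy equivalence.

*Case (a).* Move the configuration of Theorem 2.3 by an ambient isotopy so that $M_G=T_9$. Then apply Lemma 2.4.

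*Case (b).* Here $M_P$, $M_G$ and $M_\cup$ are balls. Choose a small ball $O$ around a boundary point of $L$, and shrink the configuration into a round ball $Q\subset O\setminus L$. Join its common boundary point to $L$ by a thin tube in $O$ that otherwise avoids $M_\cup\cup L$ and crosses $\partial Q$ once. Add $L$ and the tube to all four solids.

The sphere $\partial Q$ cuts each new foreground and each new background along a 3-disk. The outer pieces do not depend on which of the four solids we take. The inner pieces are homotopy equivalent to the old foregrounds and backgrounds, compatibly with the inclusions. Claim 2 of Theorem 2.3 therefore persists. Moreover, the new $M_\cap$ is homotopy equivalent to $L\vee K$, and the summand $L$ includes into the new $M_G$ by a homotopy equivalence.

Each of the other three solids consists of $L$ and a ball attached by a tube. It is therefore isotopic to $L$ by an ambient isotopy supported in $O$. Move the whole configuration so that $M_G=L$, and apply Lemma 2.4. The solids differ only inside $O$, so the Dice score is at least $1-\eta$ when $O$ and $h$ are small enough.

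*Finding the pair.* Properties (A1)–(A3), (Ca) and (Cb) have finite certificates. For (A1), a certificate is a sequence of flips with contractions of their attachment sets. The Dice score is computable. The remaining properties assert the existence of maps and homotopies between finite complexes, and these can be taken simplicial after subdivision. For (A3), triangulate $S^4$ with the foregrounds as subcomplexes, and replace each background by the complementary full subcomplex of the barycentric subdivision.

Since $L$ is computable, we can enumerate all $N$, all images $P$ and all candidate certificates for $(P,L^{1/N})$. By the existence just proved, this search terminates.

*Reading off the answer.* Suppose $\pi_1K=1$. In case (a), the inclusion $X_\cap\to X_G$ is an integral homology isomorphism by (A2), and both spaces are simply connected. In case (b), $K$ is simply connected and acyclic, hence contractible, and (Cb) applies. In both cases $X_\cap\to X_G$ is a homotopy equivalence. Together with (A2), this gives the strict guarantee.

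Suppose $\pi_1K\ne1$. In case (a), $X_G$ is simply connected and $X_\cap$ is not. In case (b), sum the minimal number of generators of $\pi_1$ over all components. By Grushko's theorem, this sum is larger for $X_G\vee K$ than for $X_G$. In both cases $X_\cap\not\simeq X_G$, so the strict guarantee fails.

An algorithm for admissible pairs would therefore contradict (AR$_k$). ∎

**Corollary 2.6.** *The strict guarantee is decidable for $d$-dimensional images if and only if $d\le3$. For $d\ge4$, it is undecidable even among pairs that satisfy the union guarantee.*

*Proof.* Regarding a 4D image as a $d$-dimensional image of thickness one multiplies all four foregrounds by a cube. This affects neither guarantee. Now apply Theorems 2.1 and 2.5(a). ∎

## 3 Examples

**A knotted tunnel in 3D.** Let $P$ be a block with a tunnel running through it, and let $G\subset P$ be a ring around the mouth of the tunnel. Then $\mathrm{DIU}=0$. The meridian generates the knot group only for the unknot, so the strict guarantee holds exactly when the tunnel is unknotted. The surjectivity condition in Theorem 2.1 therefore cannot be dropped.

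**Two balls in 4D.** The presentation $\langle s,t\mid s^3=t^5=(st)^2\rangle$ is balanced and defines a perfect group of order 120. Theorem 2.3 gives two balls whose union is a ball and whose intersection has this fundamental group. Correcting the false negatives first, and then the false positives, preserves the homotopy type at both steps. In the opposite order, both steps change it. By Theorem 2.1, this cannot happen in dimension at most three.

**An error invisible to finite covers.** Higman's group

$$\langle x_0,\dots,x_3\mid x_i^{-1}x_{i+1}x_i=x_{i+1}^2,\ i\in\mathbb Z/4\rangle$$

is infinite and has no nontrivial finite quotient (Higman, 1951). The corresponding intersection of two balls is acyclic and has no nontrivial connected finite cover, yet it is not contractible. Refining DIU by the homology of finite covers would still miss this error.

## 4 Conclusion

The strict guarantee of Topograph has a sharp dimension threshold. Up to dimension three it is decidable, and the inclusions of the intersection are homotopy equivalences as soon as those into the union are. In dimension four, the intersection can carry any finitely presented perfect group while prediction, label and union remain standard. Consequently, no 4D loss with a decidable zero set vanishes exactly when the strict guarantee holds.

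**Limitations and future work.** Theorem 2.5 is a worst-case statement over unbounded resolutions. It leaves room for useful 4D losses that imply the guarantee but also penalize some correct predictions. Its part (b) depends on a recent preprint, which no other result here uses. We give no efficient running time for the 3D test, and the knotted tunnel shows that any such test must recognize the unknot. Finally, a solid in $\mathbb R^4$ need not have the homotopy type of a 2-complex. We do not know which other homotopy types arise as the intersection of two balls whose union is a ball.
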